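\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title[Convergence rate in $W_\infty$]{Exact convergence rate of Coulomb gases and complex Ginibre in the $\infty$-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a Coulomb gas of $n$ points in $\R^d$, $d\ge2$, scaled to have density of order one, at any fixed inverse temperature $\beta>0$. Assume that the confining potential has bounded Laplacian, at least quadratic growth and a connected regular droplet. We prove that, with probability tending to one, the $W_\infty$ distance from the gas to its equilibrium measure equals the largest radius that a ball centered at one of the points needs in order to capture one unit of equilibrium mass. This distance is asymptotic to an explicit multiple of $\sqrt{\log n}$. If only displacements in the bulk are counted, the optimal value is asymptotic to an explicit multiple of $(\log n)^{1/(d+2)}$. For the complex Ginibre ensemble, the distance to the circular law on the disk of radius $\sqrt n$ is
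$$\frac{\sqrt{\gamma_n}}2+\Big(\frac{3\pi}4\Big)^{2/3}\gamma_n^{-1/6}+\frac{Y_n}{\sqrt{4\gamma_n}},\qquad \gamma_n=\log n-2\log(\sqrt{2\pi}\log n),$$
where $Y_n$ converges to the Gumbel distribution. We also find the exact Berry--Esseen rate of $Y_n$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G55, 60G70, 49Q22, 82B21

\section{Introduction}

The eigenvalues of an $n\times n$ matrix with independent standard complex Gaussian entries form a planar Coulomb gas \cite{Gi}. Two of their limit theorems have been studied quantitatively. The first concerns the spectral radius $R_n$. Using the description of the moduli found by Kostlan \cite{Ko}, Rider \cite{Ri} showed that
$$X_n=\sqrt{4\gamma_n}\Big(R_n-\sqrt n-\frac12\sqrt{\gamma_n}\Big),\qquad \gamma_n=\log n-2\log(\sqrt{2\pi}\log n),$$
has the limiting distribution function $\Lambda(x)=e^{-e^{-x}}$. This limit is universal for complex i.i.d.\ matrices \cite{CEX}. Ma and Meng \cite{MM1} determined the speed in the Gaussian case:
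\begin{equation}\label{MM}
\sup_{x\in\R}|\PP(X_n\le x)-\Lambda(x)|=\Big(\frac2e+o(1)\Big)\frac{\log\log n}{\log n}.
\end{equation}
Related exact rates are given in \cite{HM,MM2}.

The second is the circular law. Its rate in Wasserstein distance was first bounded in \cite{Me}. Concentration in $W_1$ for general Coulomb gases was proved in \cite{CHM}, and the optimal order for the Ginibre ensemble in $W_1$ and $W_2$ was obtained in \cite{Ja,Pr}. These distances measure how far a typical eigenvalue has to move.

The distance $W_\infty$ measures how far the worst one has to move, so its exact size is the optimal rigidity estimate for the configuration. For Hermitian ensembles the corresponding problem was solved in \cite{CFLW}, where the ordering of the real line supplies the matching. For $n$ independent uniform points in a cube of volume $n$, the order of $W_\infty$ is $(\log n)^{3/4}$ when $d=2$ \cite{LS} and $(\log n)^{1/d}$ when $d\ge3$ \cite{SY}. For Coulomb gases at general temperature there are local laws in the bulk \cite{AS,BBNY,Le}, overcrowding estimates \cite{Th1}, and upper bounds on the distance of the points from the droplet \cite{Am,Th2}. The largest bulk gap of the Ginibre ensemble is studied in \cite{LO,Mo}. We know of no earlier result giving the asymptotics of $W_\infty$, even for the Ginibre ensemble.

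We find these asymptotics in every dimension $d\ge 2$ and at every fixed temperature. For the Ginibre ensemble the answer joins the two problems above: with high probability, the $W_\infty$ distance to the circular law is a deterministic function of the spectral radius.

We first describe the model. Let $g(x)=-\log|x|$ if $d=2$ and $g(x)=|x|^{2-d}/(d-2)$ if $d\ge3$. Then $-\Delta g=c_d\delta_0$, where $c_d=d\omega_d$ and $\omega_d$ is the volume of the unit ball. Write $U^\nu=g*\nu$ and $\mathcal E(\nu)=\frac12\int U^\nu d\nu$. Let $\mu_V$ minimize $\mathcal E(\nu)+\int Vd\nu$ among probability measures. Its support $\Sigma$ is the droplet, and we put $\zeta=U^{\mu_V}+V-{\rm const}$, normalized to vanish on $\Sigma$. We assume the following throughout.

\begin{itemize}
\item[(A1)] $V\in C^2(\R^d)$, $\Delta V$ is bounded, and $V(x)\ge c|x|^2-C$ for some $c,C>0$.
\item[(A2)] $\Sigma$ is the closure of a bounded connected $C^2$ domain, $\Delta V>0$ on $\Sigma$, and $\mu_V=c_d^{-1}\Delta V\,1_\Sigma\,dx$.
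\item[(A3)] $\zeta>0$ off $\Sigma$, and $\zeta(x)=(\frac12\Delta V(x)+o(1))\dist(x,\Sigma)^2$ as $\dist(x,\Sigma)\to0$.
\end{itemize}
The basic example is $V(x)=|x|^2/2$, for which $\Sigma$ is the unit ball. Set
$$V_n(x)=n^{2/d}V(n^{-1/d}x),\quad \zeta_n(x)=n^{2/d}\zeta(n^{-1/d}x),\quad D=n^{1/d}\Sigma .$$
The Coulomb gas $X=(x_1,\dots,x_n)$ has density proportional to $e^{-\beta H(X)}$, where
$$H(X)=\sum_{i<j}g(x_i-x_j)+\sum_iV_n(x_i).$$
We compare the two measures of mass $n$
$$\mu=\sum_j\delta_{x_j},\qquad \sigma=c_d^{-1}\Delta V_n\,1_D\,dx .$$
The complex Ginibre ensemble is the case $d=\beta=2$, $V(x)=|x|^2/2$.

For measures of equal mass, $W_\infty$ is the least $R$ for which some coupling is supported in $\{|x-y|\le R\}$. On the macroscopic scale, all distances below are multiplied by $n^{-1/d}$. Each point must receive one unit of $\sigma$, so that always
\begin{equation}\label{trivial}
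W_\infty(\mu,\sigma)\ge\max_j s(x_j),\qquad s(x):=\min\{s:\sigma(B(x,s))\ge1\}.
\end{equation}
Our first result says that this obstruction is the only one. Below, \emph{with high probability} means with probability at least $1-n^{-c}$ for some $c>0$ and all large $n$.

\begin{thm}\label{T1}
Fix $d\ge2$ and $\beta>0$, assume {\rm(A1)--(A3)}, and put
$$a=\min_{\partial\Sigma}\Delta V,\qquad t_n=\Big(\frac{2(d-1)\log n}{d\beta a}\Big)^{1/2}.$$
For every $\varepsilon>0$, with high probability,
$$W_\infty(\mu,\sigma)=\max_js(x_j)\qquad\text{and}\qquad |W_\infty(\mu,\sigma)-t_n|\le\varepsilon t_n .$$
\end{thm}

Thus the gas is closer to equilibrium than independent points are when $d=2$, and farther from it when $d\ge3$.

The bulk is much more rigid. Let $K=\{x\in D:\dist(x,\partial D)>\log n\}$. Define $W^{\rm bulk}_\infty(\mu,\sigma)$ as the infimum of those $R$ for which some coupling of $\mu$ and $\sigma$ satisfies $|x-y|\le R$ for almost every pair $(x,y)$ with $x\in K$ or $y\in K$.

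\begin{thm}\label{T2}
Under the assumptions of Theorem \ref{T1}, put
$$b=\min_\Sigma\Delta V,\qquad \rho_n=\Big(\frac{2d^2(d+2)\log n}{\beta b^2}\Big)^{1/(d+2)} .$$
For every $\varepsilon>0$, with high probability,
$$|W^{\rm bulk}_\infty(\mu,\sigma)-\rho_n|\le\varepsilon\rho_n .$$
The same estimate holds for the largest radius of a ball that is centered in $K$ and contains no point of the gas.
\end{thm}

For the Ginibre ensemble, $t_n=\frac12\sqrt{\log n}$ and $\rho_n=(4\log n)^{1/4}$. In this case we also identify the fluctuations of $W_\infty$.

\begin{thm}\label{T3}
For the complex Ginibre ensemble, put $\kappa_n=(3\pi/4)^{2/3}\gamma_n^{-1/6}$ and
$$Y_n=\sqrt{4\gamma_n}\Big(W_\infty(\mu,\sigma)-\frac12\sqrt{\gamma_n}-\kappa_n\Big).$$
Then $Y_n$ converges weakly to the Gumbel distribution, and
$$\lim_{n\to\infty}(\log n)^{1/3}\sup_{x\in\R}|\PP(Y_n\le x)-\Lambda(x)|=\frac{14}{15e}\Big(\frac{3\pi}4\Big)^{4/3}.$$
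\end{thm}

Several ideas in the proofs come from earlier work. Lemma \ref{resample} is a variant of the averaging argument of Thoma \cite{Th1}, and Lemma \ref{global} follows the maximum principle arguments of \cite{Am,Th2}. Conditioning on the exterior of a ball and solving an obstacle problem inside it is the method of \cite{BBNY}. The combination of the marriage theorem with a vector field is taken from Sodin and Tsirelson \cite{ST}. What we add is an estimate of the potential that is valid up to the edge, a local energy bound with the sharp constant, and a deterministic inequality (Lemma \ref{hall}) showing that a spherical hole is the cheapest obstruction to transport.

Section 2 contains these estimates. Sections 3, 4 and 5 prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively.

From now on $\lambda=\log n$ and $n$ is large. The constants $c,C>0$ may depend on $d,\beta,V$ and other fixed parameters. We write $E^R$ for the closed $R$-neighborhood of a set $E$, $t(x)=\dist(x,D)$, and $\osc$ for supremum minus infimum.

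\section{Preparation work}

Fix a smooth radial probability density $\eta$ supported in the unit ball, and let $\eta_r=r^{-d}\eta(\cdot/r)$. For a function $f$ write $f_r=f*\eta_r$, with $\eta_0=\delta_0$. By the mean value inequality,
\begin{equation}\label{mean}
g*\eta_r\le g,\qquad\text{and}\qquad f_r(x)\le f(x)+C'r^2\quad\text{if }\Delta f\le C\text{ on }B(x,r).
\end{equation}
The main object of this section is the potential
$$h=U^{\tilde\mu-\sigma},\qquad \tilde\mu=\mu*\eta .$$
It satisfies $-\Delta h=c_d(\tilde\mu-\sigma)$ and $h+\zeta_n=U^{\tilde\mu}+V_n+{\rm const}$.

We use Strassen's theorem \cite{St} in the following form. Compactly supported measures $\nu,\nu'$ of equal mass have a coupling supported in a closed relation $\mathcal R$ if and only if $\nu'(E)\le\nu(\mathcal R(E))$ for every compact $E$, where $\mathcal R(E)$ is the set of points related to some point of $E$.

The first lemma converts energy comparisons into probability bounds. The number $\tau$ in it may be negative.

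\begin{lem}\label{resample}
Let $Q$ be a ball, $\mathcal A,\mathcal B$ events, $N,k\ge1$ and $\tau\in\R$. Suppose that every $X\in\mathcal A$ has $\mu(Q)\le N$, and admits a set $I$ of at most $k$ indices of points in $Q$ and a probability density $f\le\|\eta\|_\infty$ on $Q$ with the following property. If $X'$ is obtained by replacing the $x_i$, $i\in I$, with independent samples from $f$, then $X'\in\mathcal B$ almost surely and $\E H(X')\le H(X)-\tau$. Then
$$\PP(\mathcal A)\le(1+\|\eta\|_\infty N|Q|)^k\,e^{-\beta\tau}\,\PP(\mathcal B).$$
\end{lem}

\begin{proof}
Let $\mathcal B'=\mathcal B\cap\{\mu(Q)\le N\}$. For $X\in\mathcal A$, Jensen's inequality gives $e^{-\beta H(X)}\le e^{-\beta\tau}\E e^{-\beta H(X')}$. Hence
$$e^{-\beta H(X)}\le e^{-\beta\tau}\sum_{|I|\le k}1_{\{x_I\in Q^I\}}\|\eta\|_\infty^{|I|}\int_{Q^I}(1_{\mathcal B'}e^{-\beta H})(y_I,x_{I^c})\,dy_I .$$
Integrate over $X$. The variables $x_I$ contribute $|Q|^{|I|}$, and a configuration in $\mathcal B'$ has at most $N^j$ sets of $j$ points in $Q$.
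\end{proof}

\begin{lem}\label{move}
Let $r\ge0$, $L\ge2$ and $|I|\le2$. Suppose that a ball of radius $L$ contains $B(y,r+1)$ and the points $x_i$, $i\in I$. Replace these points by independent samples from $(\eta*\eta_r)(\cdot-y)$. Then
$$\E H(X')-H(X)\le\sum_{i\in I}\big[(h_r+\zeta_n)(y)-(h_r+\zeta_n)(x_i)\big]+C(r^2+\log L).$$
\end{lem}

\begin{proof}
Put $\xi=\eta*\eta_r$ and $P=V_n+\sum_{j\notin I}g(\cdot-x_j)$. By \eqref{mean}, $P(x_i)\ge(P*\xi)(x_i)-C(1+r^2)$. The mean of $P$ at a new point is $(P*\xi)(y)$. Both $U^\sigma$ and $V_n$ have bounded Laplacian, and $|g*\xi|\le C\log L$ on $B(0,2L)$. Therefore
$$P*\xi=h_r+\zeta_n+{\rm const}+O(r^2+\log L)$$
on the ball. If $|I|=2$, the interaction of the two old points is at least $-C\log L$, and the mean interaction of the two new ones is at most $C$.
\end{proof}

\begin{lem}\label{global}
There is a constant $A\ge2$ such that, with high probability,
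$$\max_jt(x_j)\le T:=A\sqrt\lambda\qquad\text{and}\qquad\osc_{\R^d}h_r\le Ar^2\quad\text{for all }\sqrt\lambda\le r\le\lambda .$$
\end{lem}

\begin{proof}
Jensen's inequality with independent samples from $\eta$ gives $\int e^{-\beta H}\ge e^{-Cn^2}$. From $g(x-y)\ge-|x|-|y|$ and (A1) we get $H\ge c\sum|x_j|^2-Cn^3$. So all points lie in $B(0,n^2)$, except with probability $e^{-cn^4}$.

Let $m_0$ be the minimum of $h+\zeta_n$ on $\overline B(0,2n^2)$, attained at $y$, and put $f=h+\zeta_n-m_0$. If $f(x_j)>C_1\lambda$, then by Lemma \ref{move} with $r=0$, moving $x_j$ near $y$ lowers the mean energy by at least $(C_1-C)\lambda$. Apply Lemma \ref{resample} with $Q=B(0,3n^2)$, $N=n$ and $k=1$. For $C_1$ large we obtain, with high probability,
\begin{equation}\label{fxj}
f(x_j)\le C_1\lambda\qquad\text{for all }j .
\end{equation}

The functions $h$ and $h_r$ tend to zero at infinity and have mean zero on large spheres, so they attain their extrema. Since $h$ is superharmonic off $D$ and $h\ge m_0$ on $D$, we have $h\ge m_0$ everywhere. Then \eqref{fxj} gives $\zeta_n(x_j)\le C_1\lambda$. By (A1) and (A3), $\zeta_n(x)\ge c\,t(x)^2$, which proves the first claim.

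Next, $f\ge0$ and $\Delta f\le C$ on $B(0,2n^2)$. If $|z-x_j|\le r+1$, the mean value inequality gives
$$h_r(z)-m_0\le f_r(z)\le Cr^{-d}\int_{B(x_j,2r+1)}f\le C(f(x_j)+r^2)\le Cr^2 .$$
Outside these balls $h_r$ is subharmonic. Hence $m_0\le h_r\le m_0+Cr^2$ everywhere.
\end{proof}

We now improve this bound locally. For $x\in D$ and fixed exponents $0<q<p$, put $L=\lambda^p$, $r=\lambda^q$ and
$$\mathcal O(x,p,q)=\Big\{\osc_{B(x,8L)}h_r\le Ar^2\Big\}.$$
On this event, a smooth cutoff $\chi$ at scale $L$ supported in $B(x,8L)$ satisfies $\int\chi\,d((\tilde\mu-\sigma)*\eta_r)=O(r^2L^{d-2})$, by two integrations by parts. Consequently
\begin{equation}\label{count}
cL^d\le\mu(B(x,L))\le\mu(B(x,4L))\le CL^d .
\end{equation}

Let $\mu_{\rm in}$ be the restriction of $\mu$ to $B(x,2L)$, let $m$ be its mass, and let $\mu_{\rm out}=\mu-\mu_{\rm in}$. On positive measures of mass $m$ supported in $\overline B(x,2L+1)$, consider
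$$\mathcal F(\nu)=\mathcal E(\nu)+\int(U^{\mu_{\rm out}}+V_n)\,d\nu .$$
We use the classical theory of this problem; see \cite{Se,Ca}. There is a unique minimizer $\nu^*$. For a suitable constant, the function $v=U^{\nu^*+\mu_{\rm out}}+V_n-{\rm const}$ is nonnegative quasi-everywhere on $\overline B(x,2L+1)$ and vanishes $\nu^*$-almost everywhere. On $B(x,2L-1)$ the external field is $C^2$, so there $v$ is locally $C^{1,1}$ and
\begin{equation}\label{obstacle}
v\ge0,\qquad\Delta v=\Delta V_n\,1_{\{v>0\}},\qquad\nu^*=c_d^{-1}\Delta V_n\,1_{\{v=0\}}\,dx .
\end{equation}
Expanding the quadratic functional gives, for competitors $\nu$ of finite energy,
\begin{equation}\label{expand}
\mathcal F(\nu)-\mathcal F(\nu^*)=\mathcal E(\nu-\nu^*)+\int v\,d\nu .
\end{equation}

Given such a $\nu$, replace the points of $\mu_{\rm in}$ by independent samples from $\nu*\eta/m$. We claim that on $\mathcal O(x,p,q)$,
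\begin{equation}\label{compare}
\E H(X')-H(X)\le\mathcal F(\nu)-\mathcal F(\mu_{\rm in}*\eta)+CL^d\log L .
\end{equation}
Indeed, let $H_{\rm out}$ be the energy of the other points. By \eqref{mean}, smearing does not increase any Coulomb interaction. It adds at most $Cm$ to the self-energies and to the confinement, so $H(X)\ge H_{\rm out}+\mathcal F(\mu_{\rm in}*\eta)-Cm$. For the same reason, and because $g\ge-C\log L$ on $B(0,8L)$,
$$\E H(X')=H_{\rm out}+\mathcal F(\nu*\eta)-\frac{\mathcal E(\nu*\eta)}m\le H_{\rm out}+\mathcal F(\nu)+Cm\log L .$$
Now \eqref{compare} follows from \eqref{count}.

Finally, put $w=U^{\mu_{\rm in}*\eta-\nu^*}$ and $u=v-\zeta_n$. By Newton's theorem,
\begin{equation}\label{split}
h=u+w+{\rm const}\qquad\text{on }B(x,2L-1).
\end{equation}
Call $(p,q)$ \emph{admissible} if $q<p$ and $(d+2)q>\max(1,dp)$.

\begin{lem}\label{local}
Fix $\varepsilon>0$ and an admissible pair $(p,q)$, and let $x\in D$. Outside an event of probability at most $n^{-1-\varepsilon}$, the event $\mathcal O(x,p,q)$ implies the following.
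\begin{enumerate}
\item $\displaystyle\frac1{2c_d}\int_{\R^d}|\nabla w|^2\le\frac{(1+\varepsilon)\lambda}\beta+CL^d\log L$.
\item $\osc_{B(x,2L)}w_{r'}\le r'^2$ for $r'=\lambda^{q'}$, for any fixed $q'$ with $(p,q')$ admissible.
\item If $B(x,2L)\subset D$, then $u=v=0$ and $\nu^*=\sigma$ on $B(x,L)$.
\item In all cases, $|u|\le Cr^3/L$ on $B(x,10r)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{expand}, the left side of (1), which equals $\mathcal E(\mu_{\rm in}*\eta-\nu^*)$, is at most $\mathcal F(\mu_{\rm in}*\eta)-\mathcal F(\nu^*)$. So (1) follows from \eqref{compare} with $\nu=\nu^*$ and Lemma \ref{resample} with $Q=B(x,4L)$ and $N=k=CL^d$. The rest of the proof is deterministic.

Two translates of $\eta_{r'}$ centered in $B(x,2L)$ differ by a neutral measure of energy at most $Cr'^{2-d}\log L$. The Cauchy--Schwarz inequality for $\mathcal E$ gives
$$\osc_{B(x,2L)}w_{r'}\le C\big((\lambda+L^d\log L)\,r'^{2-d}\log L\big)^{1/2}.$$
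This is $o(r'^2)$ by admissibility, which proves (2).

By (2) and \eqref{split}, $u_r$ has oscillation $O(r^2)$ on $B(x,3L/2)$. By \eqref{obstacle},
\begin{equation}\label{lapu}
\Delta u=\Delta V_n\,(1_{\{v>0\}}-1_{D^c})
\end{equation}
is bounded, so $|u-u_r|\le Cr^2$. Hence $\osc_{B(x,3L/2)}u\le Cr^2$.

Let $y\in B(x,L)$ and $B(y,Mr)\subset D$, where $M$ is a large constant. On this ball $u=v\ge0$. Suppose that $u(y)>0$. The function $u-b|\cdot-y|^2/(2d)$ is subharmonic where $u>0$ and nonpositive where $u=0$. By the maximum principle, $u\ge u(y)+bM^2r^2/(2d)$ at some point of $\partial B(y,Mr)$. For large $M$ this contradicts the oscillation bound. Therefore $u(y)=0$. This proves (3), and shows that $|u|\le Cr^2$ on $B(x,3L/2)$.

Where $u>0$ we have $v>0$, and every point with $u<0$ lies outside $D$. Since $\Delta V_n>0$ on $B(x,2L)$, \eqref{lapu} shows that $|u|$ is subharmonic. The curvature of $\partial D$ is $O(n^{-1/d})$, so by the previous paragraph $u$ vanishes on a ball $B(x',L/4)$ with $|x-x'|\le L/4+Mr$. On the annulus $L/4<|y-x'|<L$, compare $|u|$ with the radial harmonic function equal to $0$ on the inner sphere and $Cr^2$ on the outer one. Its gradient is $O(r^2/L)$, and $B(x,10r)$ is within distance $O(r)$ of the inner ball. This proves (4).
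\end{proof}

We apply Lemma \ref{local} finitely many times, with the exponents
$$p_0=\frac12+\frac1{2d},\qquad q_0=\frac12+\frac1{20d},\qquad q_*=\frac12-\frac1{8d},$$
$$p_{j+1}=\frac{d+1}{d+2}\,p_j,\qquad q_{j+1}=\frac{d+1/2}{d+2}\,p_j .$$
Let $J$ be the first index with $dp_J<1$. Since $dp_{J-1}\ge1$, we have $p_J>1/(d+2)$. Write $L_J=\lambda^{p_J}$, $L_*=\lambda^{q_0}$ and $r_*=\lambda^{q_*}$. Then
\begin{equation}\label{scales}
r_*=o(\sqrt\lambda),\quad\sqrt\lambda=o(L_*),\quad\rho_n=o(L_J),\quad L_J^d\log L_J=o(\lambda).
\end{equation}
Fix a $1$-dense set $\mathcal X\subset D$ with $O(n)$ elements.

\begin{lem}\label{good}
For every $\varepsilon>0$ there is an event $\mathcal G$ of high probability on which the conclusions of Lemma \ref{global} hold, together with the following.
\begin{enumerate}
\item For every $x\in D$, $\osc_{B(x,8L_*)}h_{r_*}\le2r_*^2$.
\item For every $x\in\mathcal X$ with $\dist(x,\partial D)\ge\lambda/3$, the event $\mathcal O(x,p_J,q_J)$ and the conclusions of Lemma \ref{local} for $(p_J,q_J)$ hold. In particular,
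\begin{equation}\label{energy}
\frac1{2c_d}\int_{B(x,L_J)}|\nabla h|^2\le\frac{(1+2\varepsilon)\lambda}\beta .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The pairs $(p_j,q_j)$ for $j\le J$, the pairs $(p_j,q_{j+1})$ for $j<J$, and the pair $(p_0,q_*)$ are all admissible. Start from the event of Lemma \ref{global}, and remove the exceptional events of Lemma \ref{local} for all $x\in\mathcal X$ and all $(p_j,q_j)$. This removes probability $O(n^{-\varepsilon})$. Lemma \ref{global} gives $\mathcal O(x,p_0,q_0)$ for every $x$.

For $x\in\mathcal X$, parts (2) and (4) of Lemma \ref{local} and \eqref{split} give
$$\osc_{B(x,9L_*)}h_{r_*}\le r_*^2+C\lambda^{3q_0-p_0}.$$
Since $3q_0-p_0=1-\frac7{20d}<2q_*$, part (1) follows.

Let $x$ be as in (2), and suppose that $\mathcal O(x,p_j,q_j)$ holds. By Lemma \ref{local}(3), $h=w+{\rm const}$ on $B(x,\lambda^{p_j})$. If $j<J$, Lemma \ref{local}(2) then gives $\mathcal O(x,p_{j+1},q_{j+1})$. By induction we reach $j=J$, where Lemma \ref{local}(1) and \eqref{scales} give \eqref{energy}.
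\end{proof}

The last lemma is deterministic. Put
$$e(R)=\frac{b^2R^{d+2}}{2d^2(d+2)},\qquad\text{so that}\qquad\beta e(\rho_n)=\lambda .$$
This is the energy needed to move a charge of density $b/c_d$ from a ball of radius $R$ uniformly onto its boundary. Indeed, the resulting field has size $b|y|/d$ at distance $|y|<R$ from the center and vanishes outside the ball.

\begin{lem}\label{hall}
Let $G$ be compact with $G^R\subset D$, and let $L/R$ exceed a constant depending only on $d$. Suppose that
$$\frac1{2c_d}\int_{B(x,L)}|\nabla h|^2\le e(R)\qquad\text{for all }x\in G^R .$$
Then $\sigma(G)\le\tilde\mu(G^R)$ and $\tilde\mu(G)\le\sigma(G^R)$.
\end{lem}

\begin{proof}
Assume $G\ne\emptyset$. For a set $Z$, let $Z^\dagger=\{x:\dist(x,Z)\ge R\}$. Then $Z\subset Z^{\dagger\dagger}$ and $Z^{\dagger\dagger\dagger}=Z^\dagger$. Take $(E,F)=(G^{\dagger\dagger},G^\dagger)$ for the first inequality and $(E,F)=(G^\dagger,G^{\dagger\dagger})$ for the second. As the total masses agree, in both cases it suffices to prove $\sigma(E)\le\tilde\mu(F^c)$.

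We have $E=F^\dagger$ and $F=E^\dagger$. Put $\delta=\dist(\cdot,E)$. The open set $\Omega=(E\cup F)^c=\{0<\delta<R\}$ lies in $G^R$. The function $\varphi=(R^2-\delta^2)_+$ is Lipschitz and constant near infinity, so
$$\int\varphi\,d(\sigma-\tilde\mu)=-\frac1{c_d}\int\nabla\varphi\cdot\nabla h\le\frac2{c_d}\int_\Omega\delta|\nabla h| .$$
Since $\int\varphi\,d\tilde\mu\le R^2\tilde\mu(F^c)$ and $\sigma$ has density at least $b/c_d$ on $\Omega$,
\begin{equation}\label{hall1}
c_dR^2\big(\sigma(E)-\tilde\mu(F^c)\big)\le\int_\Omega\big(2\delta|\nabla h|-b(R^2-\delta^2)\big).
\end{equation}
We show that each connected component $B$ of $\Omega$ makes a nonpositive contribution. Put $S=dR^2|B|/(d+2)$. It is enough to prove
\begin{equation}\label{hall2}
\int_B\delta^2\le S\qquad\text{and}\qquad\int_B|\nabla h|^2\le\frac{b^2}{d^2}S,
\end{equation}
because then $2\int_B\delta|\nabla h|\le2bS/d=b(R^2|B|-S)\le b\int_B(R^2-\delta^2)$.

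The first inequality is a form of Kneser's inequality for parallel sets \cite{Kn}. The function $\inf_{z\in E}(-g(\cdot-z))$ is superharmonic off $E$ and has gradient $\delta^{1-d}\nabla\delta$. Test it against $(\delta^d(R^2-\delta^2)-\alpha)_+1_B$, which is nonnegative, Lipschitz and compactly supported in $B$ for $\alpha>0$. Since $|\nabla\delta|=1$ almost everywhere on $B$, letting $\alpha\downarrow0$ gives
$$\int_B\big(dR^2-(d+2)\delta^2\big)\ge0 .$$

For the second inequality we need two geometric facts. A point $x\in B$ is at distance less than $R$ from both $E$ and $F$. The segments from $x$ to its nearest points in $E$ and $F$ lie in $B$, apart from their endpoints. So $\partial B$ meets both $E$ and $F$, and some point $y$ on these segments has $\delta(y)=R/2$. This gives the first fact:
\begin{equation}\label{thick}
\text{each }x\in B\text{ is within }R\text{ of a point }y\text{ with }B(y,R/2)\subset B .
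\end{equation}

The second fact is that $|B|\ge\omega_dR^d$. Since $\R^d$ is unicoherent and $B$ is open and connected, every component of $\R^d\setminus B$ has connected boundary \cite[\S57]{Ku}. That boundary lies either in $E$ or in $F$. This splits $\R^d\setminus B$ into two nonempty sets at distance at least $R$ from each other. Only one component is unbounded, so one of the two sets, say $Z$, is bounded. Then $\{0<\dist(\cdot,Z)<R\}\subset B$, and this set has volume at least $\omega_dR^d$ by the Brunn--Minkowski inequality.

Take a maximal $L$-separated set $z_1,\dots,z_N$ in $B$, so that the balls $B(z_i,L)$ cover $B$. We claim that $|B|\ge N\omega_dR^d$. For $N=1$ this is the second fact. If $N\ge2$, then $B$ contains a path from each $z_i$ to $\partial B(z_i,L/2)$. By \eqref{thick}, each of the disjoint sets $B\cap B(z_i,L/2)$ has volume at least $cLR^{d-1}$, which exceeds $\omega_dR^d$ when $L/R$ is large. This proves the claim, and hence
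$$\int_B|\nabla h|^2\le2c_dNe(R)=\frac{b^2}{d^2}\cdot\frac{dR^2}{d+2}\,N\omega_dR^d\le\frac{b^2}{d^2}S .$$
This completes \eqref{hall2}, and the lemma follows from \eqref{hall1}.
\end{proof}

\section{Proof of Theorem \ref{T1}}

The proof has three steps. We first locate the outermost points and show that they are isolated. We then show that the configuration projected onto $D$ is at distance $o(\sqrt\lambda)$ from $\sigma$. Finally we modify the resulting coupling near the outermost points.

We work on the event $\mathcal G$ of Lemma \ref{good}. Let $\Pi$ be the nearest point projection onto $D$. By (A2), $\Pi$ is well defined and $2$-Lipschitz on $D^{\lambda}$. Also, two points of $D$ at distance at most $\lambda$ are joined in $D$ by a path of at most twice that distance in length.

\subsection{Estimate on the outermost points}

\begin{lem}\label{outer}
For every $\varepsilon>0$, with high probability, $|\max_jt(x_j)-t_n|\le\varepsilon t_n$, and any two points with $t(x_j)\ge\frac45t_n$ are more than $L_*/2$ apart.
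\end{lem}

\begin{proof}
Put $\alpha=1-1/d$, so that $\beta at_n^2/2=\alpha\lambda$. For $x\in\partial D$ let $Q=B(x,4L_*)$. By Lemma \ref{good}(1) and \eqref{count}, $\mu(Q)\le CL_*^d$ and $B(x,L_*)$ contains a point of the gas. By Lemma \ref{move} with $r=r_*$, moving at most two points of $Q$ near $y\in B(x,L_*)$ changes the mean energy by at most
\begin{equation}\label{edgecost}
\sum_{i\in I}\big(\zeta_n(y)-\zeta_n(x_i)\big)+o(\lambda).
\end{equation}
For such moves the prefactor in Lemma \ref{resample} is $n^{o(1)}$.

Fix $\theta>0$ and $k\in\{1,2\}$. Suppose that $k$ points in $B(x,L_*)$ have $t(x_i)\ge\theta t_n$. By (A3) and \eqref{edgecost} with $y=x$, we can lower the mean energy by $(k\theta^2\alpha-o(1))\lambda/\beta$. Apply Lemma \ref{resample} and sum over a $1$-dense subset of $\partial D$ with $O(n^\alpha)$ elements. The probability that $\mathcal G$ holds and such points exist is at most $n^{\alpha(1-k\theta^2)+o(1)}$. The choices $(k,\theta)=(1,1+\varepsilon)$ and $(2,\frac45)$ give the upper bound and the isolation statement.

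For the lower bound fix $0<\theta<1$ and $a'>a$ with $\theta^2a'<a$. Choose $M=n^{\alpha-o(1)}$ disjoint balls $Q_l=B(z_l,4L_*)$, with $z_l\in\partial D$, on which $\Delta V_n\le a'$. Let
$$\mathcal A=\mathcal G\cap\{\max_jt(x_j)\le\theta t_n\}.$$
Let $\mathcal B_l$ be the event that exactly one point has $t(x_j)>\theta t_n$ and that this point lies in $Q_l$. These events are disjoint.

On $\mathcal A$, take a point of the gas in $B(z_l,L_*)$. Move it near the point $y$ on the outer normal at $z_l$ with $t(y)=\theta t_n+r_*+2$. The new configuration belongs to $\mathcal B_l$. By \eqref{edgecost}, (A3) and Lemma \ref{resample},
$$\PP(\mathcal A)\le n^{\alpha\theta^2a'/a+o(1)}\,\PP(\mathcal B_l).$$
Some $l$ has $\PP(\mathcal B_l)\le1/M$, and so $\PP(\mathcal A)\le n^{-c}$.
\end{proof}

\subsection{Estimate on the projected configuration}

\begin{lem}\label{project}
On $\mathcal G$, we have $W_\infty(\Pi_\#\mu,\sigma)\le3R$, where $R=\lambda^{1/2-1/(32d)}$.
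\end{lem}

\begin{proof}
Write $r=r_*$, and note that $R\le T$ and $rT=o(R^2)$. Let $\hat\mu,\hat\sigma,\hat h$ be the convolutions of $\tilde\mu,\sigma,h$ with $\eta_r*\eta_r$. Both measures are supported in $D^{2T}$. Since $\hat h=h_r*\eta_r$, Lemma \ref{good}(1) gives $|\nabla\hat h|\le Cr$ on $D^{3T}$. The measure $\mu'=\Pi_\#\hat\mu$ satisfies $W_\infty(\Pi_\#\mu,\mu')\le Cr=o(R)$. By Strassen's theorem it suffices to prove $\sigma(E)\le\mu'(E^{2R})$ for nonempty compact $E\subset D$.

Put $\delta=\dist(\cdot,E)$ and
$$\varphi=\min\{1,(2-\delta/R)_+\},\qquad\Gamma=\{x\in D:R\le\delta(x)\le2R\}.$$
Let $N$ be the size of a maximal $10R$-separated subset of $\Gamma$. Each of its points is joined to $E$ by a path in $D$ of length at most $4R$, and this path contains a point $y$ with $\delta(y)=R/2$. The $N$ balls $B(y,R/4)$ are disjoint and lie in $E^R\setminus E$. Hence
\begin{equation}\label{gain}
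\int\varphi\,d\sigma\ge\sigma(E)+cNR^d .
\end{equation}

The function $\varphi$ is $R^{-1}$-Lipschitz and locally constant on $D\setminus\Gamma$, and $\Gamma$ is covered by $N$ balls of radius $10R$. Therefore
$$\int_D|\nabla\varphi|\le CNR^{d-1},\qquad\int_{\partial D}|\nabla_{\rm tan}\varphi|\le CNR^{d-2},$$
and
\begin{equation}\label{loss1}
\Big|\int\varphi\circ\Pi\,d\hat\sigma-\int\varphi\,d\sigma\Big|\le CNrR^{d-1}.
\end{equation}
Let $\bar\varphi$ be the mean of $\varphi$ on $D$. The trace and Poincar\'e inequalities on the connected domain $\Sigma$ give $\int_{\partial D}|\varphi-\bar\varphi|\le C\int_D|\nabla\varphi|$. The constant does not depend on $n$, because this inequality is invariant under dilations.

Define $\psi(x)=(\varphi(\Pi x)-\bar\varphi)\min\{1,(3-t(x)/T)_+\}$, extended by zero outside $D^{3T}$. Using normal coordinates outside $D$, we obtain
$$\int|\nabla\psi|\le\int_D|\nabla\varphi|+CT\int_{\partial D}|\nabla_{\rm tan}\varphi|+C\int_{\partial D}|\varphi-\bar\varphi|\le CNTR^{d-2}.$$
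As $\hat\mu$ and $\hat\sigma$ have equal mass,
\begin{equation}\label{loss2}
\Big|\int\varphi\circ\Pi\,d(\hat\mu-\hat\sigma)\Big|=\frac1{c_d}\Big|\int\nabla\psi\cdot\nabla\hat h\Big|\le CNrTR^{d-2}.
\end{equation}
The errors \eqref{loss1} and \eqref{loss2} are $o(1)NR^d$, uniformly in $E$. With \eqref{gain} we conclude that $\mu'(E^{2R})\ge\int\varphi\,d\mu'\ge\sigma(E)$.
\end{proof}

\subsection{Construction of the optimal coupling}

Assume $\mathcal G$ and the conclusions of Lemma \ref{outer}, with $\varepsilon\le\frac1{10}$. By Lemma \ref{project}, we can write $\sigma=\sum_j\sigma_j$, where $\sigma_j$ has mass one and is supported within $o(\sqrt\lambda)$ of $\Pi x_j$. Since the density of $\sigma$ is bounded below on $D$,
\begin{equation}\label{st}
t(x_j)\le s(x_j)\le t(x_j)+C .
\end{equation}

Call $j$ \emph{far} if $t(x_j)\ge\frac45t_n$. For far $j$ let $S_j=D\cap B(x_j,s(x_j))$, so that $\sigma(S_j)=1$. The set $D$ has an exterior tangent ball of radius $cn^{1/d}$ at $\Pi x_j$. It follows that
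$$|y-x_j|^2\ge t(x_j)^2+\tfrac12|y-\Pi x_j|^2\qquad\text{for }y\in D.$$
By \eqref{st}, $S_j$ lies within $O(\lambda^{1/4})$ of $\Pi x_j$. Far points are isolated, so the sets $S_j\cup\operatorname{supp}\sigma_j$ are disjoint for distinct far $j$.

For each far $j$, assign $\sigma|_{S_j}$ to $x_j$. The other points lose the total mass $1-\sigma_j(S_j)$, and the released measure $\sigma_j|_{S_j^c}$ has exactly this mass. Distribute it among them in proportion to their losses. A point $x_i$ that takes part in this exchange is not far, and $|\Pi x_i-\Pi x_j|=o(\sqrt\lambda)$. Its new mass is therefore still within $o(\sqrt\lambda)$ of $\Pi x_i$.

In the resulting coupling, a far point $x_j$ moves by at most $s(x_j)$. Every other point moves by at most
$$\tfrac45t_n+o(\sqrt\lambda)\le\tfrac9{10}t_n\le\max_js(x_j).$$
Together with \eqref{trivial}, this gives $W_\infty(\mu,\sigma)=\max_js(x_j)$. The asymptotic formula follows from \eqref{st} and Lemma \ref{outer}. \qed

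\section{Proof of Theorem \ref{T2}}

If a ball $B(x,R)$ with $x\in K$ contains no point of the gas, then $W_\infty^{\rm bulk}\ge R$, as one sees by considering the mass of $\sigma$ near $x$. So both assertions follow from an upper bound on $W_\infty^{\rm bulk}$ and a lower bound on the largest empty ball.

\subsection{Upper bound}

Let $R=(1+2\varepsilon)^{1/(d+2)}\rho_n$, so that $e(R)=(1+2\varepsilon)\lambda/\beta$. On $\mathcal G$, by \eqref{scales} and \eqref{energy}, Lemma \ref{hall} applies with $L=L_J/2$ to every compact subset of $K^1$. Put $R'=R+1$. Since $W_\infty(\mu,\tilde\mu)\le1$, we obtain
\begin{equation}\label{twohall}
\sigma(G)\le\mu(G^{R'})\quad\text{and}\quad\mu(G)\le\sigma(G^{R'})\qquad\text{for all compact }G\subset K .
\end{equation}

We check Strassen's condition for the closed relation
$$\mathcal R=\{|x-y|\le R'\}\cup(K^c\times K^c).$$
For compact $E\subset K$ it is the first inequality in \eqref{twohall}. If $E\not\subset K$, then $\mathcal R(E)=E^{R'}\cup K^c$. The points of the gas outside $\mathcal R(E)$ form a finite set $G\subset K$ with $G^{R'}\cap E=\emptyset$. Hence
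$$n-\mu(\mathcal R(E))=\mu(G)\le\sigma(G^{R'})\le n-\sigma(E).$$
Thus $W_\infty^{\rm bulk}(\mu,\sigma)\le R+1$ on $\mathcal G$.

\subsection{Lower bound}

Fix $0<\theta<1$ and $b'>b$ with $\vartheta:=\theta^{d+2}(b'/b)^2<1$, and put $R=\theta\rho_n+1$. Choose $M=n^{1-o(1)}$ disjoint balls $Q_l=B(z_l,4L_J)$, with $z_l\in\mathcal X\cap K$, on which $\Delta V_n\le b'$. Let $\mathcal A$ be the event that $\mathcal G$ holds and none of the balls $B(z_l,R-1)$ is empty. Let $\mathcal B_l$ be the event that the $l$-th of them is the only empty one.

On $\mathcal A$, consider the minimizer $\nu^*$ at $z_l$ with $L=L_J$. By Lemma \ref{good}(2), $\nu^*=\sigma$ and $v=0$ on $B(z_l,L_J)$. Form $\nu$ from $\nu^*$ by removing its mass in $B(z_l,R)$ and spreading that mass uniformly on $\partial B(z_l,R)$. On this ball $\Delta V_n=\Delta V_n(z_l)+o(1)$. So $\nu-\nu^*$ is $\Delta V_n(z_l)/b$ times the neutral measure described before Lemma \ref{hall}, plus a neutral measure of energy $o(R^{d+2})$. Since $\int v\,d\nu=0$, \eqref{expand} gives
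$$\mathcal F(\nu)-\mathcal F(\nu^*)\le\big((b'/b)^2+o(1)\big)e(R)=(\vartheta+o(1))\frac\lambda\beta .$$

Replace the points of $\mu_{\rm in}$ by independent samples from $\nu*\eta/m$. The new configuration belongs to $\mathcal B_l$. Since $\mathcal F(\nu^*)\le\mathcal F(\mu_{\rm in}*\eta)$, \eqref{compare} and \eqref{scales} show that the mean energy increases by at most $(\vartheta+o(1))\lambda/\beta$. The prefactor in Lemma \ref{resample} is $\exp(CL_J^d\log L_J)=n^{o(1)}$. Therefore
$$\PP(\mathcal A)\le n^{\vartheta+o(1)}\,\PP(\mathcal B_l)\qquad\text{for every }l.$$
The events $\mathcal B_l$ are disjoint, so $\PP(\mathcal A)\le n^{\vartheta-1+o(1)}$. With high probability there is thus an empty ball of radius $\theta\rho_n$ centered in $K$. \qed

\section{Proof of Theorem \ref{T3}}

Here $\sigma$ has density $1/\pi$ on the disk of radius $\sqrt n$, and $s(x)$ is a nondecreasing function of $|x|$. By Theorem \ref{T1}, with high probability $W_\infty(\mu,\sigma)$ is the value of $s$ at modulus $R_n$.

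Let $|x|=\sqrt n+t$ with $t$ of order $\sqrt\lambda$. Within distance $O(\sqrt\lambda)$ of $x$, the circle $\partial D$ deviates from its tangent at $\Pi x$ by $O(\lambda/\sqrt n)$. Hence $s(x)=t+\kappa+O(\lambda/\sqrt n)$, where $\kappa$ is the height of a circular segment of radius $t+\kappa$ and area $\pi$. Thus
$$\pi=\int_0^\kappa2\sqrt{2(t+\kappa)y-y^2}\,dy=\frac43\sqrt{2t}\,\kappa^{3/2}\Big(1+\frac{7\kappa}{20t}+O\Big(\frac{\kappa^2}{t^2}\Big)\Big).$$
With $\kappa(t)=(3\pi/4)^{2/3}(2t)^{-1/3}$, inversion gives
\begin{equation}\label{cap}
s(x)=t+\kappa(t)-\frac{7\kappa(t)^2}{30t}+O(t^{-3}).
\end{equation}

We substitute $t=R_n-\sqrt n=\frac12\sqrt{\gamma_n}+X_n/\sqrt{4\gamma_n}$, and note that $\kappa(\frac12\sqrt{\gamma_n})=\kappa_n$. By \eqref{MM}, $|X_n|\le\log\lambda$ outside an event of probability $O(\lambda^{-1}\log\lambda)$. Outside an event whose probability is of the same order, \eqref{cap} therefore gives
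$$Y_n=X_n-\frac{14}{15}\kappa_n^2+O(\lambda^{-2/3}\log\lambda).$$
Using \eqref{MM} again, and the fact that $\Lambda$ is Lipschitz, we find
$$\sup_{x\in\R}\Big|\PP(Y_n\le x)-\Lambda\Big(x+\frac{14}{15}\kappa_n^2\Big)\Big|=O(\lambda^{-2/3}\log\lambda).$$
Finally, $\sup\Lambda'=1/e$ and $\Lambda''$ is bounded, so $\sup_x|\Lambda(x+y)-\Lambda(x)|=y/e+O(y^2)$ as $y\downarrow0$. Since $\kappa_n^2=(1+o(1))(3\pi/4)^{4/3}\lambda^{-1/3}$, the theorem follows. \qed

\end{document}
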